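\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{A Cube-Root Law for Opinion Dynamics under Social Pressure in Undirected Networks without Balanced Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the interacting P\'olya urn model of social pressure, each agent has a fixed hidden bias and repeatedly declares one of two opinions, with probabilities that follow what her neighbors have declared. We ask whether a small group can tip a large society in this model. We consider connected undirected networks with bounded log-biases, initial values bounded away from $0$ and $1$, and \emph{imbalance} bounded below. The last condition excludes nearly isolated communities in which the biases of neighbors nearly cancel, and it requires no expansion. Suppose an adaptive adversary controls a degree-weighted fraction $\varepsilon$ of the agents. We prove that the degree-weighted share of each opinion at time $t$ is, in expectation, within $O(\varepsilon^{1/3}+\log\log t/\log t)$ of its uncorrupted limit, uniformly over all such networks. The first term is optimal, and the second is optimal up to the factor $\log\log t$. The proof rests on a change of variables that makes the known Lyapunov function convex. Under the same assumptions, the limit is a Lipschitz function of the log-biases in the degree-weighted $\ell^3$ norm, and $3$ is the only exponent for which this holds uniformly. The $\ell^3$ norm of the surviving dissent is comparable to the $\ell^3$ distance from the log-biases to the known consensus region. We also show that for i.i.d.\ bounded log-biases, not identically zero, the complete-graph limit is approximately valid on every connected undirected network in which each agent spreads her weight over many neighbors.
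\end{abstract}

\section{Introduction and Related Work}

People who expect a view to be unpopular often hide it, and this makes the view look less popular still. A standard concern is that such feedback makes public opinion fragile. In the threshold models of Granovetter \cite{granovetter} and Kuran \cite{kuran}, a change in a few individuals can overturn what a whole society says. Committed minorities tip conventions both in experiments \cite{centola} and in models with sigmoid responses \cite{wyse}. Averaging is fragile too: under the DeGroot rule, one agent who never moves takes over any finite connected network. Amir et al.\ \cite{amir} designed a variant of that rule which tolerates a bounded number of such agents on bounded-degree graphs of slow growth.

This work studies fragility in the \emph{interacting P\'olya urn model} of Jadbabaie, Makur, Mossel and Salhab \cite{jmms}, in which agents may misreport their beliefs in order to conform. The complete graph was analyzed in \cite{jmms}, where the share of declarations is used to estimate the share of beliefs. Tang, Adler, Ajorlou and Jadbabaie \cite{taaj} treated general undirected networks. They found a Lyapunov function and deduced that the process approaches its set of equilibria. They also proved that opinion $1$ is silenced exactly when $\lmax(\Gamma W)\le 1$, where $\Gamma$ holds the biases and $W$ is the normalized adjacency matrix. Locating the interior equilibria, and deciding whether they are unique, were left open there. Their companion paper \cite{taaj2} estimates individual biases and bounds the speed of consensus in terms of the same eigenvalue.

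These results concern a fixed network in which every agent obeys the model, and they leave the behavior of large societies undetermined. One agent with $\gamma_i w_{ii}>1$ pushes the eigenvalue above $1$, however many other agents there are. The criterion therefore cannot tell a lone dissenter from a divided population. It also does not say whether a few agents who ignore the model can move the rest, or whether the waiting time grows with the network.

\subsection{Contributions}

We answer these questions with bounds that do not depend on the number of agents. Networks are connected and undirected, log-biases are bounded, and initial values are bounded away from $0$ and $1$. Fractions and norms are weighted by degree. In items 1--3 we also assume a lower bound on the \emph{imbalance} $\kappa$ of Definition~\ref{def:kappa}. Such a bound holds, for example, if no agent is close to neutral and each gives a fixed fraction of her weight to agents who share her belief, herself included.
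\begin{enumerate}
\item Let an adaptive adversary control a fraction $\varepsilon$ of the agents. The share $\bar\beta(t)$ of opinion $1$ and its uncorrupted limit $\bar\beta^*$ satisfy
\[
\E|\bar\beta(t)-\bar\beta^*|\le C\Big(\varepsilon^{1/3}+\frac{\log\log t}{\log t}\Big)
\]
(Theorem~\ref{thm:main}). The order $\varepsilon^{1/3}$ is attained (Theorem~\ref{thm:sharp}), and the second term cannot be reduced below order $1/\log t$ (Proposition~\ref{prop:slow}).
\item The limit is a Lipschitz function of the log-biases in $\ell^3$ (Theorem~\ref{thm:stable}). No such uniform bound holds in $\ell^q$ for $q\ne3$ (Theorem~\ref{thm:sharp}).
\item The $\ell^3$ norm of the limit is, up to constant factors, the $\ell^3$ distance from the log-biases to the region $\lmax(\Gamma W)\le1$ (Theorem~\ref{thm:dissent}). The criterion of \cite{taaj} is the case of distance zero.
\item If the biases are i.i.d.\ and not identically $1$, and all entries of $W$ are at most $1/d$, then the complete-graph limit is correct up to $O(d^{-1/2})$ (Theorem~\ref{thm:random}). For random beliefs, this extends the aggregate estimation of \cite{jmms} to networks that may be sparse and have arbitrary bottlenecks.
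\end{enumerate}

\paragraph*{Role of the Assumptions}
A community of small imbalance can be tipped by a small change of its biases (Proposition~\ref{prop:tip}), so a lower bound on $\kappa$ is necessary for item 2. On a directed cycle, one agent can tip a third of the population in the expected dynamics (Remark~\ref{rem:directed}).

\paragraph*{Methods and Their Origins}
The starting point is that the Lyapunov function of \cite{taaj} becomes convex after each agent's coordinate is reparametrized in a way that depends on her bias (Theorem~\ref{thm:convex}). This implies that there is at most one interior equilibrium when $\kappa>0$. We do not claim uniqueness itself as new. The expected update is the two-allele haploid migration--selection map of population genetics, whose global stability goes back to Karlin and Campbell \cite{karlin}; see also \cite{burger}. Our change of variables is a relative of the substitution $u=x^2$ for sublinear elliptic problems \cite{bbl,diaz}, and concavity is used for sign-changing selection coefficients in \cite{brown}. We also borrow the proof of Cheeger's inequality \cite{lawler}, the method of sweeping by subsolutions \cite{sattinger}, and a cut-counting argument from contagion models \cite{morris}.

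\section{Model Description}

\subsection{Graph Notation}

The agents $[n]=\{1,\dots,n\}$ form a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$. Self-loops are allowed. We scale $A=(a_{ij})$ so that $\sum_{i,j}a_{ij}=1$, and set $\pi_i=\sum_j a_{ij}$, $w_{ij}=a_{ij}/\pi_i$ and $W=(w_{ij})$. For a set $S$ and a vector $x$, write
\[
\pi(S)=\sum_{i\in S}\pi_i,\qquad \bar x=\sum_i\pi_ix_i,\qquad \norm{x}_q=\Big(\sum_i\pi_i|x_i|^q\Big)^{1/q}.
\]
On a regular network, $\pi(S)=|S|/n$. Inequalities, the operations $\wedge$, $\vee$, $(\cdot)_+$, and scalar functions act on vectors entrywise.

\subsection{Biases and Declared Opinions}

Agent $i$ has a bias $\gamma_i>0$. Her inherent belief is $1$ if $\gamma_i>1$ and $0$ if $\gamma_i<1$. Put $\chi_i=\log\gamma_i$ and $\Gamma=\mathrm{diag}(\gamma)$, and define
\[
f(\mu,a)=\frac{a\mu}{1+(a-1)\mu},\qquad F_i(x)=f\big((Wx)_i,\gamma_i\big),\qquad g(\mu)=\mu(1-\mu).
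\]
At times $t\ge2$, agent $i$ declares $\psi_{i,t}\in\{0,1\}$. Her count and her time-averaged declaration are
\[
N_i(t)=b_i+\sum_{s=2}^t\psi_{i,s},\qquad \beta_i(t)=N_i(t)/t,
\]
where $b_i$ is an initial value. Given the history $\cH_t$, the next declarations are independent, with
\begin{equation}\label{eq:rule}
\Prob[\psi_{i,t+1}=1\mid\cH_t]=F_i(\beta(t)).
\end{equation}
An \emph{equilibrium} is a fixed point of $F$ in $[0,1]^n$. If an equilibrium equals $0$ or $1$ at one agent, it takes that value at her neighbors. Hence it is $\bzero$, $\bone$ or an interior point.

Throughout the paper we assume
\[
|\chi_i|\le L,\qquad 0<b\le b_i\le1-b\qquad\text{for all }i.
\]
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$ and, in statements about the random process, on $b$. Their values may change from line to line.

The map $f(\cdot,e^s)$ adds $s$ to $\logit\mu=\log(\mu/(1-\mu))$. Thus $f(f(\mu,a),a')=f(\mu,aa')$, and
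\begin{equation}\label{eq:deriv}
\partial_s f(\mu,e^s)=g(f(\mu,e^s))=g(\mu)\,\partial_\mu f(\mu,e^s),\qquad e^{-|s|}\le\partial_\mu f(\mu,e^s)\le e^{|s|}.
\end{equation}
In particular,
\begin{equation}\label{eq:shift}
c\,(s-s')g(\mu)\le f(\mu,e^s)-f(\mu,e^{s'})\le C(s-s')g(\mu)\qquad\text{for }-L-1\le s'\le s\le L+1.
\end{equation}
The map $F$ is order preserving. Since $f(\cdot,a)$ is concave for $a\ge1$ and convex for $a\le1$, Jensen's inequality gives
\begin{equation}\label{eq:slide}
F(f(x,a))\le f(F(x),a)\quad(a\ge1),\qquad F(f(x,a))\ge f(F(x),a)\quad(a\le1).
\end{equation}

\subsection{Imbalance}

Let $k_{ij}=\min\{1,|\chi_i+\chi_j|\}$. This vanishes when the biases of $i$ and $j$ cancel.

\begin{definition}\label{def:kappa}
The \emph{imbalance} of a nonempty set $S$, and that of the network, are
\[
\kappa(S)=\frac1{\pi(S)}\sum_{i\in S}\sum_j a_{ij}\big(\I\{j\notin S\}+k_{ij}\big),\qquad \kappa=\min_{S\ne\emptyset}\kappa(S).
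\]
\end{definition}

A set has small imbalance only if it is nearly isolated and the biases also nearly cancel along most of its edges. We call such a set a balanced community. Clearly
\begin{equation}\label{eq:kappa}
\min_i\sum_jw_{ij}k_{ij}\le\kappa\le1.
\end{equation}
If all $|\chi_i|\ge s$, and each agent gives at least a fraction $w$ of her weight to agents with her own belief, then $\kappa\ge w\min\{1,2s\}$. Paths, grids and trees of bounded degree with self-loops are therefore covered at every size.

If $\kappa=0$, connectivity forces $\chi_j=-\chi_i$ on every edge. Then either $\Gamma=I$ or the graph is bipartite. Both cases are excluded in \cite{taaj}, so $\kappa>0$ for every network considered there.

\section{Convexity of the Lyapunov Function}

\subsection{A Change of Variables}

Let $\varphi_i(r)=f(r,1/\gamma_i)$ and $H_i(r)=\int_0^r\varphi_i$. Up to normalization, the Lyapunov function of \cite{taaj} is
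\begin{equation}\label{eq:V}
V(x)=\sum_i\pi_iH_i(x_i)-\frac12\sum_{i,j}a_{ij}x_ix_j,\qquad \partial_iV(x)=\pi_i\big(\varphi_i(x_i)-(Wx)_i\big).
\end{equation}
The derivative $\partial_iV$ has the sign of $x_i-F_i(x)$, and $|\partial_iV|\le\pi_i$. Exchanging the two opinions replaces $(x,\chi)$ by $(\bone-x,-\chi)$. This preserves $\kappa$ and changes $V$ by a constant. We refer to it as \emph{symmetry}.

In general $V$ is not convex. We introduce the coordinates
\[
u_i=U_i(x_i),\qquad U_i(r)=\int_0^r g(\varphi_i(v))\,dv .
\]
Each $U_i$ is strictly increasing. A \emph{segment} is a curve $x(s)$, $0\le s\le1$, along which every $u_i$ is affine in $s$. Any two points of $[0,1]^n$ are joined by a segment. The function
\[
R(x)=\sum_i\pi_i\int_0^{x_i}r\,dU_i(r)
\]
is strictly convex in $u$, because $\partial R/\partial u_i=\pi_ix_i$. We will compare $V$ with $R$ using the following inequality of Cheeger type.

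\begin{lemma}\label{lem:cheeger}
For $h\ge\bzero$, let $E_{ij}=|h_i-h_j|+k_{ij}\max\{h_i,h_j\}$. Then $\kappa^2\norm{h}_2^2\le\sum_{i,j}a_{ij}E_{ij}^2$.
\end{lemma}

\begin{proof}
Apply $\kappa\pi(S)\le\kappa(S)\pi(S)$ to $S=\{i:h_i^2>s\}$ and integrate over $s>0$. This gives
\[
\kappa\norm{h}_2^2\le\frac12\sum_{i,j}a_{ij}\big(|h_i^2-h_j^2|+k_{ij}(h_i^2+h_j^2)\big)\le\frac12\sum_{i,j}a_{ij}(h_i+h_j)E_{ij}.
\]
Now use Cauchy--Schwarz and $\sum_{i,j}a_{ij}(h_i+h_j)^2\le4\norm{h}_2^2$.
\end{proof}

\begin{theorem}\label{thm:convex}
There is $c_0=c_0(L)>0$ such that $V-c_0\kappa^2R$ is convex along every segment. In particular $V$ is convex in $u$, and strictly convex if $\kappa>0$.
\end{theorem}

\begin{proof}
By continuity it suffices to treat segments in $(0,1)^n$. Put $y_i=\varphi_i(x_i)$ and define $\zeta_i$ by $\dot x_i=g(x_i)\zeta_i$. By \eqref{eq:deriv}, $\dot y_i=g(y_i)\zeta_i$. Since $\dot u_i=g(y_i)\dot x_i$ is constant, $\ddot x_i=-g'(y_i)g(x_i)\zeta_i^2$. Therefore
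\begin{align*}
\ddot V&=\sum_{i,j}a_{ij}\big[(y_i-x_j)\ddot x_i+\dot y_i\dot x_i-\dot x_i\dot x_j\big]\\
&=\sum_{i,j}a_{ij}\Big[g(x_i)\zeta_i^2\big(g(y_i)+g'(y_i)(x_j-y_i)\big)-g(x_i)g(x_j)\zeta_i\zeta_j\Big].
\end{align*}
As $g$ is quadratic, $g(y_i)+g'(y_i)(x_j-y_i)=g(x_j)+(x_j-y_i)^2$. Symmetrizing in $i$ and $j$ gives $\ddot V=\frac12\sum_{i,j}a_{ij}D_{ij}$, where
\begin{equation}\label{eq:D}
D_{ij}=g(x_i)g(x_j)(\zeta_i-\zeta_j)^2+g(x_i)(x_j-y_i)^2\zeta_i^2+g(x_j)(x_i-y_j)^2\zeta_j^2 .
\end{equation}
This already proves that $V$ is convex in $u$.

Let $m_i=g(x_i)+g(y_i)$ and $h_i=m_i^{3/2}|\zeta_i|$. With $Q=1+e^L$, both $g(x_i)$ and $g(y_i)$ lie in $[m_i/Q,m_i]$ by \eqref{eq:deriv}. We claim that
\begin{equation}\label{eq:edge}
E_{ij}^2\le CD_{ij}.
\end{equation}
Assume $m_i\ge m_j$, and put $\delta_1=|x_j-y_i|$ and $\delta_2=|x_i-y_j|$. The function $g$ is $1$-Lipschitz. Also $x_j=f(y_j,\gamma_j)$, so $|f(x_i,\gamma_j)-f(x_i,1/\gamma_i)|\le e^L\delta_2+\delta_1$. These two facts and \eqref{eq:shift} give
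\begin{equation}\label{eq:gaps}
m_i-m_j\le\delta_1+\delta_2,\qquad k_{ij}m_i\le C(\delta_1+\delta_2).
\end{equation}

Suppose first that $m_j\le m_i/(2Q)$. Then $\delta_1\ge g(y_i)-g(x_j)\ge m_i/(2Q)$ and $\delta_2\ge g(x_i)-g(y_j)\ge m_j$. The last two terms of \eqref{eq:D} sum to at least $c(h_i^2+h_j^2)$, and \eqref{eq:edge} follows.

Suppose instead that $m_j>m_i/(2Q)$, and let $\zeta=\min\{|\zeta_i|,|\zeta_j|\}$. Both $g(x_i)$ and $g(x_j)$ are at least $cm_i$, so
\[
\sqrt{D_{ij}}\ge c\big(m_i|\zeta_i-\zeta_j|+m_i^{1/2}(\delta_1+\delta_2)\zeta\big).
\]
Replacing both $|\zeta_i|$ and $|\zeta_j|$ by $\zeta$ changes $E_{ij}$ by at most $2m_i^{3/2}|\zeta_i-\zeta_j|$. Hence
\[
E_{ij}\le2m_i^{3/2}|\zeta_i-\zeta_j|+\big(m_i^{3/2}-m_j^{3/2}+k_{ij}m_i^{3/2}\big)\zeta .
\]
By \eqref{eq:gaps}, the last term is at most $Cm_i^{1/2}(\delta_1+\delta_2)\zeta$. Since $m_i\le1$, \eqref{eq:edge} holds in this case too.

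Lemma~\ref{lem:cheeger} now yields $\ddot V\ge c_0\kappa^2\sum_i\pi_im_i^3\zeta_i^2$. The sum is at least $\sum_i\pi_ig(y_i)\dot x_i^2=\ddot R$.
\end{proof}

\subsection{Equilibria of the Expected Dynamics}

\begin{corollary}\label{cor:eq}
For any positive biases, every minimizer of $V$ on $[0,1]^n$ is an equilibrium, and every interior equilibrium is a minimizer. The point $\bzero$ is a minimizer if and only if $\lmax(\Gamma W)\le1$. If $\kappa>0$, the minimizer is unique.
\end{corollary}

\begin{proof}
At a minimizer, $\partial_iV=0$ if $0<x_i<1$. If $x_i=0$, then $0\le\partial_iV=-\pi_i(Wx)_i$, so again $\partial_iV=0$. The case $x_i=1$ is symmetric. Thus $F(x)=x$. Conversely, an interior equilibrium is a critical point of a convex function of $u$. Uniqueness follows from strict convexity.

Near $\bzero$ we have $V(x)=\frac12\big(\sum_i\pi_ix_i^2/\gamma_i-x^\top Ax\big)+O(\norm{x}_3^3)$. If $\lmax(\Gamma W)>1$, the quadratic form is negative at the Perron vector, so $\bzero$ is not a minimizer. Otherwise the form is positive semidefinite. On the segment from $\bzero$ to any $x$ we have $x_i(s)=O(\sqrt s)$, because $U_i(r)\ge cr^2$. Convexity gives $V(x)\ge V(x(s))/s\ge-O(\sqrt s)$, and we let $s\to0$.
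\end{proof}

When $\kappa>0$ we denote the minimizer by $\beta^*$. Theorem~\ref{thm:main} will show that it is the almost sure limit of $\beta(t)$.

\section{Stability of the Equilibrium}

\subsection{The Cubic Estimate}

The curvature in Theorem~\ref{thm:convex} is not uniform in $x$. To obtain a Lipschitz bound from it, we truncate a given vector at a whole family of levels above $\beta^*$ and average the resulting inequalities.

\begin{lemma}\label{lem:trunc}
Let $p$ be a minimizer of $V$, or an interior point with $F(p)\le p$. Then for every $x\in[0,1]^n$,
\begin{equation}\label{eq:trunc}
V(x)-V(x\wedge p)\ge c\kappa^2\sum_i\pi_i\int_0^{x_i}(r-p_i)_+\,g(r)\,dr .
\end{equation}
\end{lemma}

\begin{proof}
Since $(x_i\vee p_i)(x_j\vee p_j)+(x_i\wedge p_i)(x_j\wedge p_j)\ge x_ix_j+p_ip_j$, we have
\[
V(x)-V(x\wedge p)\ge V(x\vee p)-V(p).
\]
The function $R_p(z)=\sum_i\pi_i\int_{p_i}^{z_i}(r-p_i)\,dU_i(r)$ differs from $R$ by an affine function of $u$. So $V-c_0\kappa^2R_p$ is convex along the segment from $p$ to $x\vee p$. At the start of this segment, $R_p$ has derivative zero. The right derivative of $V$ there is nonnegative, either because $p$ is a minimizer, or because $\nabla V(p)\ge\bzero$ and no coordinate decreases. Hence $V(x\vee p)-V(p)\ge c_0\kappa^2R_p(x\vee p)$. Finally, $U_i'\ge e^{-L}g$ by \eqref{eq:deriv}.
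\end{proof}

If $\kappa>0$, taking $x=\beta^*$ in \eqref{eq:trunc} shows that $\beta^*\le p$. By symmetry,
\begin{equation}\label{eq:compare}
p\in(0,1)^n\ \text{ and }\ F(p)\ge p\quad\Longrightarrow\quad\beta^*\ge p .
\end{equation}

\begin{theorem}\label{thm:stable}
Assume $\kappa>0$. Let $\chi'\in\mathbb R^n$ be any other log-biases on the same network, with Lyapunov function $V'$. If $x\in[0,1]^n$ satisfies $V'(x)\le\min V'+\varepsilon$, then
\[
\norm{x-\beta^*}_3\le\frac{C}{\kappa^2}\norm{\chi'-\chi}_3+C\Big(\frac{\varepsilon}{\kappa^2}\Big)^{1/3}.
\]
Here $L$ and $\kappa$ refer only to the original biases.
\end{theorem}

\begin{proof}
Put $\xi_i=|\chi_i'-\chi_i|$, and assume first that all $\xi_i\le1$. Let $\nu$ be uniform on $(0,1)$ and set $p=f(\beta^*,1/\nu)\ge\beta^*$. If $\beta^*$ is interior, so is $p$, and $F(p)\le p$ by \eqref{eq:slide}. Otherwise $p=\beta^*$. In both cases Lemma~\ref{lem:trunc} applies. We have $V'(x)-V'(x\wedge p)\le\varepsilon$, and the quadratic terms cancel in $V-V'$. Therefore \eqref{eq:shift} and \eqref{eq:trunc} give
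\begin{equation}\label{eq:level}
c\kappa^2\sum_i\pi_i\int_0^{x_i}(r-p_i)_+\,g(r)\,dr\le\varepsilon+C\sum_i\pi_i\xi_i\int_0^{x_i}\I\{p_i<r\}\,g(r)\,dr .
\end{equation}

We average \eqref{eq:level} over $\nu$. Let $\delta=(x-\beta^*)_+$. Only agents with $\delta_i>0$ and values $\beta_i^*<r<x_i$ contribute. For these,
\[
\Prob[p_i<r]=\frac{r-\beta_i^*}{r(1-\beta_i^*)} .
\]
Thus $g(r)\Prob[p_i<r]\le r-\beta_i^*$, and the $i$th integral on the right has mean at most $\delta_i^2/2$. On the left,
\[
g(r)\,\E(r-p_i)_+=g(r)\int_{\beta_i^*}^r\Prob[p_i<v]\,dv\ge\frac{(r-\beta_i^*)^2}{2}\cdot\frac{1-r}{1-\beta_i^*}\ge\frac{(r-\beta_i^*)^2}{2}\Big(1-\frac{r-\beta_i^*}{\delta_i}\Big),
\]
so the $i$th integral has mean at least $\delta_i^3/24$. By H\"older's inequality,
\[
c\kappa^2\norm{\delta}_3^3\le\varepsilon+C\norm{\xi}_3\norm{\delta}_3^2 .
\]
This is the required bound for $(x-\beta^*)_+$. Symmetry gives it for $(\beta^*-x)_+$.

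In general, let $T=\{i:\xi_i>1\}$ and reset $\chi_i'$ to $\chi_i$ on $T$. Since $0\le H_i\le1$ for every bias, $V'$ changes by at most $\pi(T)\le\norm{\xi}_3^3$. Apply the first case with $\varepsilon+2\pi(T)$ in place of $\varepsilon$, and use $\kappa\le1$.
\end{proof}

\begin{remark}
The theorem also covers changes to the network. Let $A'$ be another normalized network on $[n]$, and let $\norm{A-A'}_\square=\max_{x,y\in[0,1]^n}|x^\top(A-A')y|$. The formula $V(x)=\sum_{i,j}a_{ij}(H_i(x_i)-x_ix_j/2)$ shows that replacing $A$ by $A'$ changes $V$ by at most $\frac32\norm{A-A'}_\square$. So if $\kappa>0$, the minimizer moves by at most $C(\norm{A-A'}_\square/\kappa^2)^{1/3}$.
\end{remark}

\subsection{How Much Dissent Survives}

Regard opinion $1$ as the dissenting one. The distance from the log-biases to the consensus region of \cite{taaj} is
\[
\mathcal D=\inf\big\{\norm{\chi'-\chi}_3:\ \lmax(\Gamma'W)\le1\big\},\qquad\Gamma'=\mathrm{diag}(e^{\chi'}).
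\]

\begin{theorem}\label{thm:dissent}
If $\kappa>0$, then $e^{-2L}\,\mathcal D\le\norm{\beta^*}_3\le C\kappa^{-2}\,\mathcal D$.
\end{theorem}

\begin{proof}
If $\lmax(\Gamma'W)\le1$, then $\bzero$ minimizes $V'$ by Corollary~\ref{cor:eq}. Theorem~\ref{thm:stable} with $x=\bzero$ gives the upper bound.

If $\beta^*=\bzero$, then $\mathcal D=0$. Otherwise all entries of $\beta^*$ are positive. Put $\gamma_i'=\gamma_i(1-\beta_i^*)+\beta_i^*$. The equilibrium equations $\varphi_i(\beta_i^*)=(W\beta^*)_i$ read $\Gamma'W\beta^*=\beta^*$, so $\lmax(\Gamma'W)=1$ by Perron--Frobenius. Moreover $|\chi_i'-\chi_i|\le e^L|\gamma_i'-\gamma_i|\le e^{2L}\beta_i^*$.
\end{proof}

Note that $\norm{\beta^*}_3^3\le\bar\beta^*\le\norm{\beta^*}_3$. Along any sequence of networks with $L$ and $1/\kappa$ bounded, the share of dissent therefore tends to zero if and only if $\mathcal D\to0$.

\section{Convergence Analysis with Corrupted Agents}

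\begin{definition}
An \emph{$\varepsilon$-adversary} chooses sets $S_1\subseteq S_2\subseteq\cdots$ with $\pi(S_t)\le\varepsilon$, where $S_t$ is $\cH_t$-measurable. At time $t+1$, agents outside $S_t$ follow \eqref{eq:rule}, and the adversary sets the declarations of the agents in $S_t$ arbitrarily. The history includes any randomness that the adversary has used.
\end{definition}

In a large network, some honest agents will have very atypical runs of declarations. We handle them by counting them as corrupted. Theorem~\ref{thm:stable} limits the harm they can do, so no union bound over agents is needed.

\subsection{Two Preliminary Lemmas}

The first lemma gives a lower barrier that needs no help from a prescribed set of agents.

\begin{lemma}\label{lem:barrier}
Assume $\kappa>0$. For every $B\subseteq[n]$ and $0<\eta\le1/2$, there is $p\in[0,1-\eta^3]^n$ that vanishes on $B$ and satisfies
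\begin{align}
F(f(p,a))&\ge f(p,ae^\eta)\qquad\text{for }0<a\le1,\label{eq:push}\\
\norm{p-\beta^*}_3&\le C\kappa^{-2}\eta+C\big(\pi(B)/\kappa^2\big)^{1/3}.\label{eq:close}
\end{align}
\end{lemma}

\begin{proof}
Let $V'$ correspond to the log-biases $\chi_i-\eta$. Let $p$ minimize $V'$ over the box $0\le p_i\le(1-\eta^3)\I\{i\notin B\}$. Since $|\partial_iV'|\le\pi_i$, projecting a global minimizer onto this box raises $V'$ by at most $\pi(B)+\eta^3$. So Theorem~\ref{thm:stable} gives \eqref{eq:close}.

If $p_i>0$, then $\partial_iV'(p)\le0$, which means $F_i(p)\ge f(p_i,e^\eta)$. This inequality is trivial if $p_i=0$. Now \eqref{eq:push} follows from \eqref{eq:slide}.
\end{proof}

The barrier also gives a way to compute the equilibrium, a question raised in \cite{taaj}.

\begin{corollary}
If $\kappa>0$ and $m\ge2$, the $m$th iterate of $F$ satisfies $\norm{F^m(\frac12\bone)-\beta^*}_3\le C\kappa^{-2}(\log m)/m$.
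\end{corollary}

\begin{proof}
Take $B=\emptyset$ and $\eta=3(\log m)/m$. The claim is trivial if $\eta>1/2$. Otherwise $\frac12\bone\ge f(p,\eta^3)$, and \eqref{eq:push} gives $F^m(\frac12\bone)\ge f(p,\min\{1,\eta^3e^{m\eta}\})=p$. Use \eqref{eq:close} and symmetry.
\end{proof}

Up to this error, each agent's equilibrium value is determined by the agents within distance $m$ of her.

The second lemma shows that most counts become large in a time that does not depend on $n$.

\begin{lemma}\label{lem:counts}
For any $\varepsilon$-adversary there are increasing $\cH_t$-measurable sets $S_t^+\supseteq S_t$ with $\pi(S_t^+)\le3\varepsilon$ such that, with $\alpha=be^{-L}/8$,
\[
\E\sum_{i\notin S_t^+}\frac{\pi_i}{N_i(t)}\le\frac{t^{-\alpha}}{b}\qquad(t\ge1).
\]
\end{lemma}

\begin{proof}
Call $S$ \emph{closed} if $\sum_{j\notin S}w_{ij}\ge1/4$ for every $i\notin S$. Starting from $S_t$, add agents that violate this condition one at a time until none is left. The result $S_t^+$ is closed and lies in every closed superset of $S_t$, so it increases with $t$. Adding $i$ lowers the cut weight $\sum_{j\in S,\,j'\notin S}a_{jj'}$ by at least $\frac34\pi_i-\frac14\pi_i$. The cut weight starts at no more than $\varepsilon$, so $\pi(S_t^+)\le3\varepsilon$.

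Let $Y(t)$ be the sum in the statement, and write $N_i=N_i(t)$. We have $F_i(\beta(t))\ge e^{-L}(WN)_i/t$ and $N_i+1\le2N_i/b$. Hence
\[
\E[Y(t+1)\mid\cH_t]-Y(t)\le-\sum_{i\notin S_t^+}\frac{\pi_iF_i(\beta(t))}{N_i(N_i+1)}\le-\frac{4\alpha}{t}\sum_{i,j\notin S_t^+}a_{ij}\frac{N_j}{N_i^2}.
\]
Since $A$ is symmetric and $N_j/N_i^2+N_i/N_j^2\ge1/N_i+1/N_j$, the last sum is at least $\sum_{i,j\notin S_t^+}a_{ij}/N_i\ge Y(t)/4$. So $\E Y(t+1)\le(1-\alpha/t)\E Y(t)$, and $Y(1)\le1/b$.
\end{proof}

\subsection{The Cube-Root Law}

\begin{theorem}\label{thm:main}
Consider a connected undirected network with $|\chi_i|\le L$, $b\le b_i\le1-b$ and $\kappa>0$. Let $\Delta_i(t)=\sup_{s\ge t}|\beta_i(s)-\beta_i^*|$. For every $\varepsilon$-adversary and every $t\ge16$,
\[
\big(\E\norm{\Delta(t)}_3^3\big)^{1/3}\le C\Big(\frac{\varepsilon}{\kappa^2}\Big)^{1/3}+\frac{C}{\kappa^2}\cdot\frac{\log\log t}{\log t},
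\]
where $C$ depends only on $L$ and $b$. The same bound holds for $\E|\bar\beta(t)-\bar\beta^*|$. If $\varepsilon=0$, then $\beta(t)\to\beta^*$ almost surely.
\end{theorem}

\begin{proof}
By symmetry it suffices to bound $\sup_{s\ge t}(\beta_i^*-\beta_i(s))_+$. Fix $0<\eta\le1/2$ and set
\[
\rho=\eta^4/8,\qquad M=\rho^{-3},\qquad t_0=\big\lceil(b\rho^4)^{-1/\alpha}\big\rceil .
\]

\emph{Step 1: the exceptional agents.} Let $\Lambda_i(t)=b_i+\sum_{s=1}^{t-1}F_i(\beta(s))$ and $z(t)=\Lambda(t)/t$. Then
\begin{equation}\label{eq:z}
z(t+1)=\frac{t}{t+1}z(t)+\frac1{t+1}F(\beta(t)).
\end{equation}
A Bernoulli variable $\psi$ with mean $v$ satisfies $\E e^{-\rho\psi}\le e^{-\rho(1-\rho)v}$. Therefore $\exp\big(\rho[(1-\rho)\Lambda_i(t)-N_i(t)]\big)$, stopped when $i$ enters $S_t$, is a nonnegative supermartingale that starts below $1$. By the maximal inequality, it reaches $e^{\rho^2M}$ with probability at most $e^{-1/\rho}\le\rho$.

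Let $B$ consist of the agents for which it does reach this level, the agents in $\bigcup_tS_t^+$, and the agents with $N_i(t_0)<M$. By Lemma~\ref{lem:counts},
\begin{equation}\label{eq:B}
\E\,\pi(B)\le\rho+3\varepsilon+Mt_0^{-\alpha}/b\le3\varepsilon+2\rho .
\end{equation}
For $i\notin B$ and $t\ge t_0$ we have $(1-\rho)\Lambda_i(t)\le N_i(t)+\rho M\le(1+\rho)N_i(t)$. Hence
\begin{equation}\label{eq:good}
\beta_i(t)\ge(1-2\rho)z_i(t)\qquad(i\notin B,\ t\ge t_0).
\end{equation}

\emph{Step 2: raising the barrier.} This step is carried out on a fixed sample path, so it does not matter that $B$ depends on the future. Take $p$ from Lemma~\ref{lem:barrier} for this $B$, and define
\[
\nu_{t_0}=\frac{t_0}{b\eta^3},\qquad\nu_{t+1}=\max\Big\{1,\ \nu_t\Big(1-\frac{\eta}{4(t+1)}\Big)\Big\}.
\]
We claim that
\begin{equation}\label{eq:claim}
z(t)\ge f(p,1/\nu_t)\qquad(t\ge t_0).
\end{equation}
At $t=t_0$ this holds because $f(p_i,1/\nu)=p_i/(p_i+\nu(1-p_i))\le1/(\nu\eta^3)$ and $z_i(t_0)\ge b/t_0$.

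Assume \eqref{eq:claim} at time $t$. Since $p$ vanishes on $B$, \eqref{eq:good} gives $\beta(t)\ge(1-2\rho)f(p,1/\nu_t)$ in every coordinate. For $0\le v\le1-\eta^3$ we have $f(v,e^{-\eta/2})\le v/(1+\eta^4/2)\le(1-2\rho)v$. Thus $\beta(t)\ge f(p,e^{-\eta/2}/\nu_t)$, and \eqref{eq:push} yields
\[
F(\beta(t))\ge f(p,e^{\eta/2}/\nu_t).
\]
The function $\nu\mapsto f(p_i,1/\nu)$ is convex and nonincreasing. So \eqref{eq:z} gives $z(t+1)\ge f(p,1/\nu')$, where
\[
\nu'=\nu_t\Big(1-\frac{1-e^{-\eta/2}}{t+1}\Big)\le\nu_{t+1}.
\]
This proves \eqref{eq:claim}.

\emph{Step 3: the choice of $\eta$.} We have $\log\nu_t\le\big(\log\nu_{t_0}-\frac\eta4\log\frac{t+1}{t_0+1}\big)_+$. Both $\log t_0$ and $\log\nu_{t_0}$ are at most $C\log(1/\eta)$. Hence there is $C_1=C_1(L,b)\ge1$ such that $t\ge t_0$ and $\nu_t=1$ whenever
\begin{equation}\label{eq:time}
\log t\ge C_1\eta^{-1}\log(1/\eta).
\end{equation}
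For such $t$, \eqref{eq:good} and \eqref{eq:claim} give $\beta_i(s)\ge p_i-2\rho$ for all $i$ and all $s\ge t$. By \eqref{eq:close} and \eqref{eq:B},
\[
\E\Big\lVert\sup_{s\ge t}(\beta^*-\beta(s))_+\Big\rVert_3^3\le C\kappa^{-6}\eta^3+C\kappa^{-2}\varepsilon .
\]
Given $t\ge16$, take $\eta=C_1\log\log t/\log t$. If $\eta>1/2$, the theorem is trivial. Otherwise $\log(1/\eta)\le\log\log t$, so \eqref{eq:time} holds.

The last two statements follow because $|\bar\beta(t)-\bar\beta^*|\le\norm{\Delta(t)}_3$ and $\Delta(t)$ is nonincreasing in $t$.
\end{proof}

\subsection{Randomly Assigned Beliefs}

Let the biases be independent copies of a random variable $X\in[e^{-L},e^L]$ with $\Prob[X=1]<1$. We have
\[
\E f(\theta,X)-\theta=g(\theta)\,\E\frac{X-1}{1+(X-1)\theta}.
\]
The last expectation decreases strictly from $\E X-1$ to $1-\E X^{-1}$ as $\theta$ runs over $[0,1]$. Set $\theta=0$ if $\E X\le1$, and $\theta=1$ if $\E X^{-1}\le1$. Otherwise let $\theta$ be the unique solution in $(0,1)$ of $\E f(\theta,X)=\theta$. This is the equilibrium equation of a large complete graph.

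\begin{theorem}\label{thm:random}
Let the biases be as above, on any connected undirected network with all $w_{ij}\le1/d$. Put $x_i=f(\theta,\gamma_i)$. For every $\varepsilon$-adversary, even one that knows the biases, and every $t\ge16$,
\[
\big(\E\norm{\beta(t)-x}_3^3\big)^{1/3}\le C\Big(d^{-1/2}+\varepsilon^{1/3}+\frac{\log\log t}{\log t}\Big).
\]
The expectation includes the biases, and $C$ depends only on $b$ and the law of $X$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on the law of $X$. We may assume $d\ge4$. Since $\sum_jw_{ij}^2\le1/d$, Hoeffding's inequality shows that a $W$-average of bounded independent variables has third absolute central moment $O(d^{-3/2})$.

We first find log-biases $\chi'$ for which $x$ is a minimizer and $\E\norm{\chi'-\chi}_3^3\le Cd^{-3/2}$. If $0<\theta<1$, take
\[
\chi_i'=\chi_i+\logit\theta-\logit(Wx)_i .
\]
Then $x$ is an interior equilibrium for $\chi'$, hence a minimizer. The moment bound holds because the $x_j$ are independent, have mean $\theta$, and lie in a fixed compact subinterval of $(0,1)$. If $\theta=0$, take $\gamma_i'=\gamma_i/\max\{1,(W\gamma)_i\}$. Then $\Gamma'W\gamma\le\gamma$, so $\lmax(\Gamma'W)\le1$ and $x=\bzero$ is a minimizer. Here $|\chi_i'-\chi_i|\le|(W\gamma)_i-\E X|$. The case $\theta=1$ is symmetric.

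Next we deal with the imbalance. The function $s\mapsto\E\min\{1,|s+\log X|\}$ is continuous and positive on the support of $\log X$. Let $2\kappa_0>0$ be its minimum there, and let $T=\{i:\sum_jw_{ij}k_{ij}<\kappa_0\}$. Given $\gamma_i$, the sum over $j\ne i$ has mean at least $3\kappa_0/2$. Hoeffding's inequality gives $\E\,\pi(T)\le e^{-\kappa_0^2d/2}$.

Define $\hat\chi_i=L+1$ on $T$ and $\hat\chi_i=\chi_i$ elsewhere. For these log-biases, $k_{ij}=1$ on every edge that meets $T$, so the imbalance is at least $\kappa_0$ by \eqref{eq:kappa}. Let $\hat\beta$ be the corresponding minimizer. Given the biases, the actual process is a process for $\hat\chi$ with corrupted sets $S_t\cup T$. So Theorem~\ref{thm:main} bounds $\beta(t)-\hat\beta$, with $\varepsilon+\pi(T)$ in place of $\varepsilon$. Theorem~\ref{thm:stable} gives $\norm{x-\hat\beta}_3\le C\norm{\chi'-\chi}_3+C\pi(T)^{1/3}$. Combine the two bounds and average over the biases.
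\end{proof}

As in \cite{jmms}, suppose the agents share an honesty parameter $\tilde\gamma>1$. Let $X=\tilde\gamma$ with probability $\Phi$, and $X=1/\tilde\gamma$ otherwise. If $1/(1+\tilde\gamma)\le\Phi\le\tilde\gamma/(1+\tilde\gamma)$, then $\theta=((\tilde\gamma+1)\Phi-1)/(\tilde\gamma-1)$. Since $\pi_j=\sum_i\pi_iw_{ij}\le1/d$, we have $\E|\bar x-\theta|\le d^{-1/2}$. The estimator
\[
\hat\Phi(t)=\frac{1+(\tilde\gamma-1)\bar\beta(t)}{1+\tilde\gamma}
\]
therefore has mean absolute error of the order given in Theorem~\ref{thm:random}. It uses nothing about the network except the degrees.

\section{Optimality of the Bounds}

\subsection{The Exponent Three}

The extremal networks are hierarchies in which each level passes dissent to a larger one.

\begin{theorem}\label{thm:sharp}
There is a sequence of connected undirected networks with biases in $[1/4,3]$, $\kappa\ge1/2$ and $\beta^*=\bzero$ that has the following properties.
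\begin{enumerate}
\item For every $0<\varepsilon<1$, one of the networks admits an $\varepsilon$-adversary under which $\lim_t\bar\beta(t)\ge\varepsilon^{1/3}/4000$ almost surely.
\item For every $q\in[1,\infty]$ with $q\ne3$, there are modified biases in $[1/4,6]$, with imbalance at least $1/2$ and minimizer $\beta'$, such that $\norm{\beta'-\beta^*}_q/\norm{\chi'-\chi}_q\to\infty$ along the sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $K\ge1$. On the levels $\ell=0,\dots,K$, put symmetric weights $\omega_{\ell,\ell+1}=6^\ell$ and $\omega_{K,K}=8^K$, with all other weights zero. Each level has two agents $(\ell,\sigma)$, where $\sigma\in\{1/2,3/2\}$. The weight between $(\ell,\sigma)$ and $(\ell',\sigma')$ is proportional to $\omega_{\ell\ell'}$. The sum of all $\omega_{\ell\ell'}$ lies in $[8^K,2\cdot8^K]$. So level $0$ has $\pi$-measure between $8^{-K}/2$ and $8^{-K}$, and level $K$ has measure at least $1/2$. Define
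\[
v_\ell=2^{-\ell},\qquad\hat v_\ell=\frac{\sum_{\ell'}\omega_{\ell\ell'}v_{\ell'}}{\sum_{\ell'}\omega_{\ell\ell'}}\in[v_\ell/2,\,2v_\ell],\qquad\gamma_{(\ell,\sigma)}=\frac{\sigma v_\ell}{\hat v_\ell}.
\]
The positive vector $(\sigma v_\ell)$ is fixed by $\Gamma W$, so $\lmax(\Gamma W)=1$. The two agents $j,j'$ of a level have log-biases that differ by $\log3>1$. Hence $k_{ij}+k_{ij'}\ge1$ for every $i$, and $\kappa\ge1/2$ by \eqref{eq:kappa}. Thus $\beta^*=\bzero$.

Multiply the biases on level $\ell$ by $s_\ell\in[1,2]$. The imbalance remains at least $1/2$. Write $F'$ and $\beta'$ for the new map and minimizer. For $h\in[1,3]^{K+1}$, put $p_{(\ell,\sigma)}=10^{-3}\sigma v_\ell h_\ell$. Let $P$ be the stochastic matrix with $P_{\ell\ell'}$ proportional to $\omega_{\ell\ell'}v_{\ell'}$. Then $(Wp)_{(\ell,\sigma)}=10^{-3}\hat v_\ell(Ph)_\ell\le0.006\,v_\ell$. The new biases are at most $6$, so
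\[
F'_{(\ell,\sigma)}(p)\ge\frac{10^{-3}\sigma v_\ell\,s_\ell(Ph)_\ell}{1+0.03\,v_\ell}.
\]
It follows from \eqref{eq:compare} that $\beta'\ge p$, provided that
\begin{equation}\label{eq:test}
s_\ell(Ph)_\ell-h_\ell\ge v_\ell/10\qquad\text{for all }\ell .
\end{equation}

We have $P_{0,1}=1$ and $\frac14(3/4)^K\le P_{K,K-1}\le\frac13(3/4)^K$. For $0<\ell<K$, we have $P_{\ell,\ell+1}=3/5$ and $P_{\ell,\ell-1}=2/5$. At these middle levels, $P$ fixes the sequences $1$ and $(2/3)^\ell$, and it multiplies $2^{-\ell}$ by $11/10$. So both choices below satisfy \eqref{eq:test} there with $s_\ell=1$.

\emph{First choice.} Let $h_\ell=1+(2/3)^\ell+2^{-\ell}$, let $s_0=2$, and let all other $s_\ell=1$. At level $0$, the left side of \eqref{eq:test} is $4/3$. At level $K$, it is
\[
P_{K,K-1}(h_{K-1}-h_K)\ge\tfrac14(3/4)^K\cdot\tfrac12(2/3)^K=2^{-K}/8 .
\]
Hence $\bar\beta'\ge2^{-K}/2000$, while $\norm{\chi'-\chi}_q\le8^{-K/q}$. This proves the second statement for $q<3$.

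For the first statement, take the least $K$ with $8^{-K}\le\varepsilon$, so that $2^{-K}\ge\varepsilon^{1/3}/2$. The adversary corrupts level $0$ and has it act with doubled biases. By Theorem~\ref{thm:main} for the modified biases, $\beta(t)\to\beta'$ almost surely.

\emph{Second choice.} Let $h_\ell=3-2(2/3)^\ell+2^{-\ell}\in[2,3]$, let $s_K=1+2^{-K}$, and let all other $s_\ell=1$. At level $0$, the left side of \eqref{eq:test} is $1/6$. Since $h_{K-1}-h_K\ge-(2/3)^K$, at level $K$ it is at least $2\cdot2^{-K}-\frac132^{-K}$. So $\beta'\ge10^{-3}$ on level $0$, and $\norm{\beta'}_q\ge c\,8^{-K/q}$. On the other hand $\norm{\chi'-\chi}_q\le2^{-K}$. This proves the second statement for $q>3$.
\end{proof}

Unequal degrees are not responsible for this effect. Replace each agent of level $\ell$ by $\sum_{\ell'}\omega_{\ell\ell'}$ copies, and divide each edge weight evenly among the pairs of copies. The resulting weighted network is regular, and the proof applies unchanged.

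\subsection{The Rate in Time}

\begin{proposition}\label{prop:slow}
Let $n=2$, all $a_{ij}=1/4$, $\gamma=(1/2,3/2)$ and $b_1=b_2=1/2$. Then $\kappa\ge1/2$ and $\beta^*=\bzero$. With no adversary, $\E\bar\beta(t)\ge c/\log t$ for all $t\ge3$.
\end{proposition}

\begin{proof}
The matrix $\Gamma W$ has rank one and trace one, and $\kappa\ge1/2$ as in the previous proof. Write $N=N_1+N_2$ and $\mu=\bar\beta(t)=N/(2t)$. The next increment $J\in\{0,1,2\}$ of $N$ has conditional mean $f(\mu,1/2)+f(\mu,3/2)\ge2\mu(1-\mu)$.

Condition on the event $N(3)=5$, which has positive probability, and put $Z(t)=t/(N(t)-2)$. Then $1/2\le Z\mu\le1$. Using $1/(N-2+J)\le(1-J/N)/(N-2)$, we get
\[
\E[Z(t+1)\mid\cH_t]\le Z(t)\Big(1+\frac1t\Big)\Big(1-\frac{1-\mu}{t}\Big)\le Z(t)\Big(1+\frac{2\mu}t\Big)\le Z(t)+\frac2t .
\]
So $Z(t)$ has conditional mean at most $1+2\log t$. Apply Jensen's inequality to $\mu\ge1/(2Z)$.
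\end{proof}

\subsection{Networks That Can Be Tipped}

\begin{proposition}\label{prop:tip}
There is $C_2=C_2(L)$ with the following property. Let $S\ne\emptyset$ and $0<\eta\le1$ satisfy $\eta\ge C_2\kappa(S)$. If the log-biases on $S$ are raised by $\eta$, every minimizer of the new Lyapunov function has $\pi$-average at least $3/4$ on $S$. If they are lowered by $\eta$, this average is at most $1/4$.
\end{proposition}

\begin{proof}
Let $x$ minimize the function $V'$ for the raised biases. Let $\tilde x$ equal $1$ on $S$ and $x$ elsewhere. Write $V=\frac12\sum_{i,j}a_{ij}V_{ij}$, where $V_{ij}(x)=H_i(x_i)+H_j(x_j)-x_ix_j$.

If $\gamma_j=1/\gamma_i$, then $\varphi_i$ and $\varphi_j$ are inverse functions. By Young's inequality, $V_{ij}\ge0$, with equality when $x_i=x_j=1$. In general, replacing $\gamma_j$ by $1/\gamma_i$ changes $H_j$ by at most $k_{ij}$, by \eqref{eq:deriv}. Hence $V_{ij}(\tilde x)-V_{ij}(x)\le2k_{ij}$ for $i,j\in S$. If exactly one of $i,j$ is in $S$, this difference is at most $1$. So $V(\tilde x)-V(x)\le\kappa(S)\pi(S)$.

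By \eqref{eq:shift} and the bound $\int_r^1g\ge(1-r)^2/6$,
\[
0\le V'(\tilde x)-V'(x)\le\kappa(S)\pi(S)-c\eta\sum_{i\in S}\pi_i(1-x_i)^2 .
\]
For large $C_2$, the average of $(1-x_i)^2$ on $S$ is therefore at most $1/16$. The second statement follows by symmetry.
\end{proof}

Take $S$ with $\kappa(S)=\kappa$ and $\eta=C_2\kappa$. The two minimizers are at distance at least $\pi(S)^{1/3}/2$, while each perturbation has norm $\eta\,\pi(S)^{1/3}$. So on \emph{every} network with $0<\kappa\le1/C_2$, the best Lipschitz constant in Theorem~\ref{thm:stable} lies between $c/\kappa$ and $C/\kappa^2$.

\begin{remark}\label{rem:directed}
Direction can also cause tipping. Take a cycle of $n=3m$ agents with $w_{ii}=w_{i,i-1}=1/2$. Let $\gamma_i=3/2$ for $1\le i\le m$, and $\gamma_i=2/3$ otherwise. The matrix $W$ is doubly stochastic, and the left side of \eqref{eq:kappa} is at least $0.4$. The vector $v_i=\prod_{j\le i}\gamma_j/(2-\gamma_j)$ has $v_n=(3/4)^m$. It satisfies $\Gamma Wv\le v$, with strict inequality at $i=1$, so $\Gamma W$ has spectral radius below $1$.

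Consider the expected dynamics $x(t+1)=x(t)+(F(x(t))-x(t))/(t+1)$ from an interior point. By convexity, the odds $o=x/(1-x)$ satisfy $o(t+1)\le o(t)+(\Gamma W-I)o(t)/(t+1)$, so $x(t)\to\bzero$. Now hold agent $n$ at $1$. Since $F_i(x)\ge(x_i+x_{i-1})/2$ for $1\le i\le m$, agents $1,\dots,m$ all tend to $1$, by induction on $i$.
\end{remark}

\section{Conclusion}

On undirected networks with bounded log-biases and imbalance bounded below, social pressure in the interacting P\'olya urn model can amplify a group of weight $\varepsilon$ to an effect of order $\varepsilon^{1/3}$, and no further. The cubic estimate behind this bound also measures the dissent that survives when the eigenvalue criterion fails. It gives a convergence time that does not depend on the size of the network, and it carries the complete-graph limit over to networks of large degree with random beliefs.

One gap remains in the main bound. The rate in Theorem~\ref{thm:main} exceeds the lower bound of Proposition~\ref{prop:slow} by a factor $\log\log t$, and we do not know whether this factor can be removed. It would also be useful to know which other response functions admit a convexifying change of variables, and which exponent then replaces $1/3$.

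\begin{thebibliography}{99}

\bibitem{granovetter} M. Granovetter, ``Threshold models of collective behavior,'' \emph{American Journal of Sociology}, vol.~83, pp.~1420--1443, 1978.

\bibitem{kuran} T. Kuran, ``Sparks and prairie fires: A theory of unanticipated political revolution,'' \emph{Public Choice}, vol.~61, pp.~41--74, 1989.

\bibitem{centola} D. Centola, J. Becker, D. Brackbill, and A. Baronchelli, ``Experimental evidence for tipping points in social convention,'' \emph{Science}, vol.~360, pp.~1116--1119, 2018.

\bibitem{wyse} S. K. Wyse and E. Foxall, ``Opinion response functions are key to understanding tipping of social conventions,'' arXiv:2407.20451, 2024.

\bibitem{amir} G. Amir, I. Arieli, G. Ashkenazi-Golan, and R. Peretz, ``Robust naive learning in social networks,'' arXiv:2102.11768, 2021.

\bibitem{jmms} A. Jadbabaie, A. Makur, E. Mossel, and R. Salhab, ``Inference in opinion dynamics under social pressure,'' arXiv:2104.11172, 2021.

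\bibitem{taaj} J. Tang, A. Adler, A. Ajorlou, and A. Jadbabaie, ``Stochastic opinion dynamics under social pressure in arbitrary networks,'' arXiv:2308.09275, 2023.

\bibitem{taaj2} J. Tang, A. Adler, A. Ajorlou, and A. Jadbabaie, ``Estimating true beliefs in opinion dynamics with social pressure,'' arXiv:2310.17171, 2023.

\bibitem{karlin} S. Karlin and R. B. Campbell, ``Selection-migration regimes characterized by a globally stable equilibrium,'' \emph{Genetics}, vol.~94, pp.~1065--1084, 1980.

\bibitem{burger} R. B\"urger, ``A survey on migration-selection models in population genetics,'' arXiv:1309.2576, 2013.

\bibitem{bbl} R. Benguria, H. Brezis, and E. H. Lieb, ``The Thomas--Fermi--von Weizs\"acker theory of atoms and molecules,'' \emph{Communications in Mathematical Physics}, vol.~79, pp.~167--180, 1981.

\bibitem{diaz} J. I. D\'iaz and J. E. Sa\'a, ``Existence et unicit\'e de solutions positives pour certaines \'equations elliptiques quasilin\'eaires,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~305, pp.~521--524, 1987.

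\bibitem{brown} K. J. Brown and P. Hess, ``Stability and uniqueness of positive solutions for a semi-linear elliptic boundary value problem,'' \emph{Differential and Integral Equations}, vol.~3, pp.~201--207, 1990.

\bibitem{lawler} G. F. Lawler and A. D. Sokal, ``Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality,'' \emph{Transactions of the American Mathematical Society}, vol.~309, pp.~557--580, 1988.

\bibitem{sattinger} D. H. Sattinger, ``Monotone methods in nonlinear elliptic and parabolic boundary value problems,'' \emph{Indiana University Mathematics Journal}, vol.~21, pp.~979--1000, 1972.

\bibitem{morris} S. Morris, ``Contagion,'' \emph{Review of Economic Studies}, vol.~67, pp.~57--78, 2000.

\end{thebibliography}

\end{document}
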